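# Heavy tails and many modes: The latent dimension of contrastive simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods for simulation-based inference, such as Embed and Emulate (E&E), model the log likelihood-to-evidence ratio by an inner product of a data embedding and a parameter embedding. Their consistency theory assumes that this model is exact, and known approximation bounds deteriorate as the posterior sharpens. We determine how large the latent space must be when the model is not exact. For every smooth posterior on $d$ parameters with a bounded number of modes and polynomial tails of index $\alpha$, the best Kullback–Leibler error in latent dimension $n$ has exact order $n^{-1-\alpha/d}$, until $n$ reaches the number of resolvable parameter values. The constants do not depend on the width of the posterior, the positions of its modes, or the dimension of the data. A log-sum-exp similarity removes the effect of the tails on the exponent. For general simulators, we bound the required dimension using only the number of modes and the ratio of the estimation error to the Cramér–Rao scale, and we show that this bound is optimal up to logarithms and an additive term.

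**Keywords:** simulation-based inference, contrastive representations, heavy tails, multimodal distributions, embedding dimension

## 1 Introduction

Simulation-based inference (SBI) estimates the posterior of a simulator's parameters $\phi$ from simulated pairs $(\phi,y)$, without evaluating a likelihood (Cranmer et al., 2020). The E&E method of Jiang et al. (2024) uses two maps into the unit sphere of $\mathbb R^n$: an encoder $f$ of the data and an emulator $g$ of the parameters. It models the log likelihood-to-evidence ratio by $f(y)\cdot g(\phi)/\tau$ and trains both maps with the symmetric InfoNCE loss (Radford et al., 2021). The data are encoded once, and the rest of the inference takes place in $n$ dimensions. The method is therefore most useful when $n$ is small.

Jiang et al. prove consistency under the assumption that the model is exact, which makes the simulator an exponential family. This leaves open how large $n$ must be for other simulators. They single out heavy-tailed posteriors as a case beyond their analysis, and suggest that such posteriors may call for a different similarity measure or latent space.

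The question is hardest when the data are informative. If the posterior has width $h$ in $d$ parameters, the data distinguish about $h^{-d}$ parameter values, and a basis that resolves all of them has about $h^{-d}$ elements. A Gaussian location model avoids this cost because its log-density is quadratic. We show that the cost can be avoided with no such structure, and we find the exact price of heavy tails.

### 1.1 Contributions

1. We prove a sharp law for heavy-tailed, multimodal posteriors (Theorem 3). Cosine similarity in dimension $n$ attains error $O(n^{-1-\alpha/d})$, uniformly in $h$. A matching lower bound holds for every simulator in the class, all embeddings and all temperatures.
2. We show that a change of similarity does help (Theorem 4). A log-sum-exp of $O(\log n)$ inner products attains error $O(n^{-2\beta/d})$ for log-posteriors with $\beta$ derivatives, whatever the tail index.
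3. We bound the latent dimension for any simulator with finite Fisher information (Theorem 5). The bound assumes nothing about the shape of the posterior and does not grow with the mutual information. In all three theorems, $d$ counts only the identifiable parameters (Corollary 6).

### 1.2 Related work

**Expressivity of contrastive models.** Zimmermann et al. (2021) and Jiang et al. (2024) analyze exactly specified models. Stuart and Wolf (2026) prove that two-tower models are universal approximators as $n\to\infty$, and give a rank-four example that cannot be approximated with $n\le3$. The closest quantitative results are those of Li et al. (2026). They bound the excess loss by the spectral tail of the log-ratio, and obtain polynomial rates for Hölder log-ratios. Their constants depend on the supremum of the ratio or on the Hölder norm of its logarithm, and both diverge as $h\to0$. Classical approximation by exponential families (Barron and Sheu, 1991) likewise treats a fixed smooth density. Our upper bounds are uniform in $h$ and come with lower bounds. Bansal et al. (2026) show that an accurate summary must carry a growing number of bits as the posterior sharpens. Our results show that its dimension need not grow.

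**The softmax bottleneck.** Yang et al. (2018) identified the rank of the logits as a limit on softmax models and proposed mixtures of softmaxes, which is the similarity used in Theorem 4. Zucchet et al. (2026) show that dimension $2k$ represents all uniform distributions on $k$ tokens. Their exact construction sends the remaining logits to $-\infty$, which is not possible for a posterior with tails. Liu et al. (2025) trace a $1/n$ scaling of the loss to interference between features in a toy model. A similar interference is one of the two factors in our rate.

**Techniques.** Our emulator builds on feature hashing (Weinberger et al., 2009), multiresolution hash encodings (Müller et al., 2022) and the use of several hash choices (Azar et al., 1999). Our control of the far tails combines ideas from snowflake embeddings (Assouad, 1983), volume-respecting embeddings (Feige, 2000) and local nondeterminism of Gaussian fields (Pitt, 1978). The lower bound ends with the standard trace inequality for perturbed identity matrices (Alon, 2009).

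## 2 Problem setup

The parameter $\phi$ lies in $\Phi=[0,1]^d$ and has a prior density $\pi$ with $\log\pi$ bounded. The data $y$ lie in an arbitrary measurable space. We write $p_y$ for the posterior density and $I<\infty$ for the mutual information. All functions are jointly measurable.

A bounded score $s(\phi,y)$ defines the model posterior $q_s=e^s\pi/Z_s(y)$, where $Z_s(y)=\int e^s\pi\,d\phi$. Its error is

$$D(s):=\mathbb E\,\mathrm{KL}(p_y\,\|\,q_s)=I-\mathbb E s+\mathbb E\log Z_s(y).$$

Exchanging the roles of $\phi$ and $y$ gives the error of the model likelihood,

$$D'(s):=I-\mathbb E s+\mathbb E_\phi\log\mathbb E_{y'}e^{s(\phi,y')}\ge0,$$

where $y'$ is an independent copy of $y$. In the large-batch limit, the excess of the symmetric InfoNCE loss over its ideal value $-2I$ equals $D(s)+D'(s)$ (Jiang et al., 2024, proof of Theorem 1). We study

$$\mathcal E_n:=\inf_{f,g,\tau}\,(D+D')\big(f(y)\cdot g(\phi)/\tau\big),\qquad \mathcal D_n:=\inf_{u,v}D\big(u(y)\cdot v(\phi)\big).$$

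Here $f,g$ take values in $\mathbb S^{n-1}$, $\tau>0$, and $u,v$ are bounded maps into $\mathbb R^n$. Thus $\mathcal E_n$ is the best excess loss of E&E, and $\mathcal D_n$ is the best posterior error of any inner-product score. Both are nonincreasing in $n$.

We write $\|\cdot\|$ for the maximum norm and measure distances in it. For a finite nonempty set $S\subset\mathbb R^d$, let

$$\rho_S(x):=1+\operatorname{dist}(x,S).$$

## 3 Proposed approach

### 3.1 From cosine similarity to linear features

Neither the unit-norm constraint nor the symmetry of the loss affects the rates.

**Lemma 1.** *For every $n$, we have $\mathcal D_n\le\mathcal E_n$ and $\mathcal E_{n+2}\le2\mathcal D_n$.*

Our task is therefore to find a small linear space of functions of $\phi$ that approximates the log-posteriors. The emulator evaluates a basis of this space, and the encoder supplies the coefficients.

### 3.2 Confining the posterior with a random potential

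The model must suppress parameters far from the modes. A quadratic penalty cannot do this for a posterior of infinite variance, because its expected value diverges as $h\to0$. We need penalties that grow like a small power of the distance to a set of modes, and they must all lie in one space of bounded dimension.

**Lemma 2.** *Let $\Omega\subset\mathbb R^d$ be bounded, and let $0<\vartheta<1$, $\gamma>0$, $R\ge1$ and $k\ge1$. There is a random linear space $V$ of functions on $\Omega$, constant on unit lattice cubes, with $\dim V\le Ck^2$ and the following property. For every $S\subset\Omega$ with $1\le|S|\le k$, there is a nonnegative $\Psi_S\in V$, depending on $S$ only through the lattice cubes it meets, such that for all $x\in\Omega$,*

$$\mathbb E\,\Psi_S(x)\le C\big(\rho_S(x)/R\big)^{\vartheta},\qquad \mathbb E\,e^{-\Psi_S(x)}\le C\big(1+\rho_S(x)/R\big)^{-\gamma}.$$

*The constant $C$ depends only on $d,\vartheta,\gamma$.*

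The dimension does not depend on the size of $\Omega$, and the modes need not be separated.

### 3.3 Resolving the modes with hash tables

The following heuristic explains the exponent in Theorem 3. Near its modes, a heavy-tailed log-density is a sum of bumps, one for each dyadic scale. The emulator hashes parameter cells into about $n$ slots, and the encoder writes the bumps into the appropriate slots. A fraction $1/n$ of the other cells then receive false copies of a bump.

By choosing among a few tables, the encoder can keep these copies away from roughly the $n$ most probable cells. The remaining cells carry posterior mass $n^{-\alpha/d}$, so the error is about $n^{-1}\cdot n^{-\alpha/d}$.

## 4 The latent dimension of contrastive inference

Proofs are given in Appendix A.

### 4.1 A sharp law for heavy-tailed posteriors

For a resolution $0<h\le1$, we use the coordinate $x=\phi/h\in\Omega:=[0,1/h]^d$.

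**Assumption 1.** *Fix $\alpha>0$, $B\ge1$, and integers $k\ge1$ and $\beta>(d+\alpha)/2$. For each $y$ there are a set $S(y)\subset\Omega$ of at most $k$ points and a function $\lambda_y\in C^\beta(\mathbb R^d)$ such that the posterior density of $x$ is proportional to $\omega(x)e^{\lambda_y(x)}$ on $\Omega$. The function $\omega$ does not depend on $y$, and $B^{-1}\le\omega,\pi\le B$. With $\rho=\rho_{S(y)}$,*

$$|\lambda_y+(d+\alpha)\log\rho|\le B,\qquad |\partial^\kappa\lambda_y|\le B\rho^{-|\kappa|}\quad(1\le|\kappa|\le\beta).$$

The shape $\lambda_y$ may depend on the data in any way subject to these bounds. In particular, no finite-dimensional sufficient statistic is assumed. The mutual information is $d\log(1/h)+O(1)$.

**Theorem 3.** *Under Assumption 1, there are positive constants $c,C,n_0$, depending only on $d,k,\alpha,\beta,B$, such that*

$$\mathcal E_n\le Cn^{-1-\alpha/d}\quad(n\ge n_0),\qquad \mathcal D_n\ge cn^{-1-\alpha/d}\quad(1\le n\le ch^{-d}).$$

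*Hence, for $n_0\le n\le ch^{-d}$,*

$$\mathcal D_n\asymp\mathcal E_n\asymp n^{-1-\alpha/d}.$$

Accuracy $\varepsilon$ thus requires a dimension of order $\varepsilon^{-d/(d+\alpha)}$, however sharp the posterior is. The upper bound holds for all $\alpha>0$, including tails with no finite mean. Its features are drawn at random without looking at the simulator, apart from the single feature $\log(\omega/\pi)$.

### 4.2 Changing the similarity measure

The lower bound covers data-dependent temperatures, Minkowski inner products and squared distances in a fixed Euclidean metric. Up to a function of $y$, each of these is an inner product in at most one more dimension. A faster rate therefore needs a different kind of score. Consider

$$s(\phi,y)=\log\sum_{t=1}^{T}\exp\big(u_t(y)\cdot v_t(\phi)\big).\tag{1}$$

We call the $T$ terms *heads*, and the sum of their dimensions the *total dimension*. The data are still encoded only once.

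**Theorem 4.** *Under Assumption 1, for every $n\ge n_0$ there is a score (1) with total dimension at most $n$ and at most $C\log n$ heads such that*

$$D(s)+D'(s)\le Cn^{-2\beta/d}.$$

*The constants $C,n_0$ depend only on $d,k,\alpha,\beta,B$.*

Since $2\beta>d+\alpha$, this rate is strictly faster than that of any inner product. If Assumption 1 holds for every $\beta$, it is faster than every power of $n$.

### 4.3 Arbitrary simulators

We now drop all assumptions on the shape of the posterior. Define

$$\mathcal F:=4\,\mathbb E\int_\Phi|\nabla\sqrt{p_y}|^2\,d\phi,$$

with $\mathcal F=\infty$ unless $\sqrt{p_y}\in H^1(\Phi)$ almost surely. Under the usual regularity conditions, $\mathcal F$ is the average trace of the Fisher information plus the Fisher information of the prior. So $\mathcal F^{-1/2}$ is the Bayesian Cramér–Rao scale (Gill and Levit, 1995). We ask only that some list of $k$ estimators $m_1(y),\dots,m_k(y)$ come within a factor $K$ of this scale:

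$$\mathcal F\le h^{-2},\qquad \mathbb E\min_{l\le k}|\phi-m_l(y)|^\alpha\le(Kh)^\alpha.\tag{2}$$

**Theorem 5.** *Let $\alpha>0$, $k\ge1$, $K\ge1$ and $0<\varepsilon\le1/2$. Put*

$$n_*:=kK^d\varepsilon^{-d/2-d/\alpha},\qquad \Lambda:=\log(2kK/\varepsilon).$$

*There are positive constants $c,C,K_0$, depending only on $d$ and $\alpha$, for which the following hold.*

*(i) If (2) holds for some $h\le1$, then $\mathcal E_n\le C\varepsilon\Lambda$ for all $n\ge C(n_*\Lambda+k^2)$.*

*(ii) If $K\ge K_0$, some simulator satisfies (2) for some $h\le1$ and has $\mathcal D_n\ge c\varepsilon$ for all $n\le cn_*$.*

In particular, if $k$ and $K$ stay bounded as observations accumulate, a fixed latent dimension gives a fixed accuracy. The encoder is then also approximately sufficient: $q_s$ depends on $y$ only through $f(y)$, so $I(\phi;y\mid f(y))\le D(s)$.

### 4.4 Non-identifiable parameters

The definitions of Section 2 and Lemma 1 apply to any parameter space.

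**Corollary 6.** *Suppose the law of $y$ depends on $\phi$ only through $\psi=\Pi(\phi)$. Then $\mathcal D_n$ is the same for $(\phi,y)$ and $(\psi,y)$. If $(\psi,y)$ satisfies the hypotheses of Theorem 3, 4 or 5(i), the conclusion holds for $(\phi,y)$ with $d$ equal to the dimension of $\psi$.*

## 5 Examples

**Student-$t$ noise.** Let $\pi$ be bounded above and below. The simulator outputs $y=\phi+hZ$, redrawing until $y\in\Phi$, where $Z$ has density

$$t(z)\propto(1+|z|^2/\alpha)^{-(d+\alpha)/2}.$$

The acceptance probability is bounded below and can be absorbed into $\omega$. Assumption 1 then holds with $k=1$ for every $\beta$. For one parameter with Cauchy noise, the optimal error of E&E is of order $n^{-2}$. Here $y$ is itself a one-dimensional sufficient statistic, so the obstruction lies in the similarity measure.

**Unknown association.** Suppose the simulator also measures $k-1$ nuisance sources drawn from the prior, and reports all $k$ measurements in random order. The posterior is the average of $k$ posteriors of the preceding kind. Thus $\lambda_y=\log\sum_l w_l\,t(x-\mu_l)$, with weights bounded above and below. Since $|\partial^\kappa t(z)|\le C(1+\|z\|)^{-|\kappa|}t(z)$, Assumption 1 holds however the modes $\mu_l$ are arranged.

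## 6 Discussion

The exponential-family assumption is not needed for E&E to be accurate in a small latent space. The required dimension is controlled by the shape of the posterior on its own scale, and does not grow as that scale shrinks. For heavy tails, the suggestion of Jiang et al. (2024) can now be made precise. Cosine similarity attains any accuracy at a polynomial cost whose exponent is set by the tail index, and the similarity (1) improves that exponent.

These are approximation results for the large-batch loss with a tunable temperature. They do not bound the number of simulations, the size of the encoder or the difficulty of training. The constants may be exponential in $d$. In Theorem 5, we do not know whether the logarithms or the term $k^2$ are necessary. We also have not verified our hypotheses for chaotic simulators such as Lorenz 96.

## Appendix A Theoretical proofs

Let $\Gamma(t)=e^t-1-t$. This function is convex and satisfies $\Gamma(t)\le\Gamma(|t|)$ and $\Gamma(t)\ge c\min(t^2,1)$. If $p$ is a probability density and $q=\tilde q/\int\tilde q$, the inequality $\log z\le z-1$ gives

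$$\mathrm{KL}(p\,\|\,q)\le\int\Big(p\log\frac p{\tilde q}+\tilde q-p\Big)=\int p\,\Gamma\Big(\log\frac{\tilde q}p\Big).\tag{3}$$

Equality holds if $\tilde q$ is normalized, and the last form applies when $p>0$.

To prove an upper bound, we construct $\tilde q_y$ whose logarithm lies, up to a constant, in a fixed space $V$ of bounded functions, with bounded coefficients. Adding the feature $\log\pi$ then shows that $\mathcal D_{\dim V+1}\le\mathbb E\,\mathrm{KL}(p_y\|q_y)$. When the construction is random, it suffices to bound the average error over this randomness.

Throughout, $\vartheta:=\min(\alpha,1)/2$. In Appendices A.3–A.5, constants depend only on $d,k,\alpha,\beta,B$, and $p_y$ denotes the posterior density of $x$. Assumption 1 implies

$$Z_y:=\int_\Omega\omega e^{\lambda_y}\asymp1,\qquad p_y\asymp\rho^{-d-\alpha},\qquad \mathbb P(\rho\ge t\mid y)\le Ct^{-\alpha}.\tag{4}$$

In particular, $\mathbb E[\rho^\vartheta\mid y]\le C$.

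### A.1 From cosine similarity to linear features

*Proof of Lemma 1.* The first inequality follows from $D'\ge0$.

For the second, let $s=u\cdot v$ and $\bar s=s-\log Z_s(y)$. Then $D(s)=D(\bar s)=I-\mathbb E\bar s$. Since $\mathbb E_\phi\mathbb E_{y'}e^{\bar s}=1$, Jensen's inequality gives

$$D'(\bar s)\le D(\bar s).\tag{5}$$

For $\eta>0$ and a sufficiently large constant $A$, define bounded maps into $\mathbb R^{n+1}$ by

$$F=\Big(u/\eta,\ \sqrt{A-|u|^2/\eta^2+2\log Z_s}\Big),\qquad G=(\eta v,0).$$

They satisfy $-\frac12|F-G|^2=\bar s-A/2-\eta^2|v|^2/2$. For small $\delta>0$, put

$$f=\big(\delta F,\sqrt{1-\delta^2|F|^2}\big),\qquad g=\big(\delta G,\sqrt{1-\delta^2|G|^2}\big),\qquad\tau=\delta^2.$$

Then $f\cdot g/\tau=\delta^{-2}-\frac12|F-G|^2+O(\delta^2)$ uniformly. Both $D$ and $D'$ ignore additive constants and are continuous under uniform convergence. Let $\delta\to0$ and then $\eta\to0$. ∎

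### A.2 The random potential

*Proof of Lemma 2.* This proof works for any $\vartheta\in(0,1)$. Replace each point by its integer part, so that $\Omega$ becomes a finite subset of $\mathbb Z^d$. This changes distances by at most one. With independent standard Gaussians $\xi_{j,w}$, define

$$X(z)=\sum_{j\ge0:\ 2^j\le\operatorname{diam}\Omega}2^{j(\vartheta-d)/2}\sum_{w\in z+\{0,\dots,2^j-1\}^d}\xi_{j,w}.$$

Counting the symmetric difference of two cubes gives

$$\operatorname{Var}\big(X(z)-X(z')\big)\le C\sum_{j\ge0}2^{j\vartheta}\min\big(1,2^{-j}\|z-z'\|\big)\le C\|z-z'\|^\vartheta.$$

Fix $z_0\in S$ and let $\delta=\operatorname{dist}(z,S)$. Regress $X(z)-X(z_0)$ on the increments $X(z')-X(z_0)$, $z'\in S$, and let $\sigma^2$ be the residual variance. Using only the point of $S$ nearest to $z$ shows that $\sigma^2\le C\delta^\vartheta$. If $2^j\le\delta<2^{j+1}$, the level-$j$ variables in $X(z)$ occur in none of the $X(z')$ with $z'\in S$. Hence $\sigma^2\ge2^{j\vartheta}\ge\delta^\vartheta/2$.

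Let $m=\lceil2\gamma/\vartheta\rceil$, and let $\iota(z)\in\mathbb R^{k+m}$ consist of independent copies of $X(z)$. As a measurable function of the vectors $\iota(z')-\iota(z_0)$, $z'\in S$, choose an orthogonal projection $P$ of rank $m$ that annihilates all of them. Set

$$\Psi_S(z)=R^{-\vartheta}\,\big|P(\iota(z)-\iota(z_0))\big|^2.$$

Every $\Psi_S$ lies in the space $V$ of polynomials of degree at most two in $\iota$, and $\dim V\le(k+m+1)^2$.

The projection removes the regression term, and the residual is independent of $P$. Therefore $\Psi_S(z)$ has the law of $R^{-\vartheta}\sigma^2\chi^2_m$. Its mean is at most $C(\delta/R)^\vartheta$, and

$$\mathbb Ee^{-\Psi_S(z)}=(1+2\sigma^2R^{-\vartheta})^{-m/2}\le\big(1+(\delta/R)^\vartheta\big)^{-m/2}\le(1+\delta/R)^{-\gamma}.$$

At the original point $x$ we have $\rho_S(x)-2\le\delta\le\rho_S(x)$, which gives both claims. ∎

### A.3 Heavy tails: the upper bound in Theorem 3

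For large $n$, we construct a space of dimension at most $Cn$ with error at most $Cn^{-1-\alpha/d}$. The upper bound then follows from Lemma 1 and monotonicity in $n$.

Fix $\eta$ with $(d+\alpha)/(2\beta)<\eta<1$ and an integer $T$ with $T(1-\eta)/2>1+\alpha/d$. Set

$$J=\lceil\vartheta^{-1}(1+\alpha/d)\log_2n\rceil,\qquad J'=\lfloor(\eta/d)\log_2n\rfloor,\qquad R=2^J.$$

For $0\le j\le J$ and $0\le i\le J'$, let

$$N_{j,i}=\big\lceil n\,2^{-id}(1+i+j)^{-3}\big\rceil.$$

For large $n$, every $N_{j,i}$ is at least $n^{(1-\eta)/2}$. We usually suppress $y$ from the notation.

**Step 1: Decomposition by scale.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $\chi_{-1}=0$ and, for $j\ge0$,

$$\chi_j(x)=1-\prod_{\mu\in S}\big(1-\chi(2^{-j}(x-\mu))\big).$$

With $c_j=-(d+\alpha)j\log2$, define

$$\lambda_j=(\chi_j-\chi_{j-1})(\lambda-c_j)+\chi_{j-1}(c_{j-1}-c_j).$$

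These functions telescope:

$$\sum_{j=0}^J\lambda_j=\chi_J(\lambda-c_J).\tag{6}$$

On the support of $\chi_j-\chi_{j-1}$ we have $\rho\asymp2^j$. Assumption 1 therefore gives $|\partial^\kappa\lambda_j|\le C2^{-j|\kappa|}$ for $0\le|\kappa|\le\beta$. Also, $\lambda_j$ vanishes at distance more than $2^{j+1}$ from $S$. Among the dyadic cubes of side $2^j$ that meet $\Omega$, it is thus nonzero only on a collection $\mathcal A_j$ of at most $C$ cubes.

On each dyadic cube of side $2^{j-i}$, let $P_{j,i}$ be the Taylor polynomial of $\lambda_j$ of degree $\beta-1$ at the center. Then $|P_{j,i}-\lambda_j|\le C2^{-\beta i}$. Put $\psi_{j,i}=P_{j,i}-P_{j,i-1}$, where $P_{j,-1}=0$. Then $|\psi_{j,i}|\le C2^{-\beta i}$, and on $\Omega$ this function vanishes outside the cubes of $\mathcal A_j$.

**Step 2: Hashing.** Independently for each $(j,i)$, draw $T$ independent tables. Each table gives every dyadic cube of side $2^j$ meeting $\Omega$ an independent uniform color from $N_{j,i}$ colors. The tables do not depend on $y$.

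Given $y$, call a cube $Q$ *corrupted* in a table if it shares its color with some $Q'\in\mathcal A_j$ with $Q'\ne Q$. The *depth* of $Q$ is $\delta(Q)=1+2^{-j}\operatorname{dist}(Q,S)$. The encoder selects the table in which the least depth of a corrupted cube is largest, breaking ties by index. Let $H$ be this table and let $o(Q)$ be the lower corner of $Q$. For $x\in Q$, define

$$\tilde\psi_{j,i}(x)=\sum_{Q'\in\mathcal A_j:\ H(Q')=H(Q)}\psi_{j,i}\big(x-o(Q)+o(Q')\big).$$

For each color, this is a piecewise polynomial in $x-o(Q)$ on a fixed grid of $2^{id}$ subcubes. Hence $\tilde\psi_{j,i}$ lies in a space of dimension at most $CTN_{j,i}2^{id}$ that does not depend on $y$. These dimensions sum to at most $Cn$.

Let $\zeta_{j,i}(x)$ indicate that the cube containing $x$ is corrupted in the selected table. Then

$$|\tilde\psi_{j,i}-\psi_{j,i}|\le C2^{-\beta i}\zeta_{j,i}.\tag{7}$$

For fixed $(x,y)$, the variables $\zeta_{j,i}$ are independent.

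Write $N=N_{j,i}$. A given cube is corrupted in a given table with probability at most $C/N$. There are at most $C\delta^d$ cubes of depth at most $\delta$. If $Q$ is corrupted in the selected table, every other table contains a corrupted cube of depth at most $\delta(Q)$. Summing over the $T$ possible selections and using independence of the tables gives

$$\mathbb P(\zeta_{j,i}(x)=1)\le\frac CN\min\Big(1,\frac{(1+2^{-j}\rho(x))^d}N\Big)^{T-1}.\tag{8}$$

Since $d(T-1)>\alpha$, the tail bound in (4) yields

$$\int p_y(x)\,\mathbb P(\zeta_{j,i}(x)=1)\,dx\le CN^{-T}+C2^{-\alpha j}N^{-1-\alpha/d}.\tag{9}$$

**Step 3: The model.** Take $\Psi=\Psi_{S(y)}$ from Lemma 2, with $\gamma=3(d+\alpha)$ and $R=2^J$. Define

$$\tilde q_y=Z_y^{-1}\,\omega\,\exp\Big(c_J+\sum_{j,i}\tilde\psi_{j,i}-\Psi\Big).$$

This uses at most $Cn$ features. By (6), $\log(\tilde q_y/p_y)=e_1+e_2+e_3$, where

$$e_1=\sum_{j,i}(\tilde\psi_{j,i}-\psi_{j,i}),\qquad e_2=\sum_j(P_{j,J'}-\lambda_j),\qquad e_3=(1-\chi_J)(c_J-\lambda)-\Psi.$$

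By (3) and convexity, it suffices to bound $\int p_y\,\mathbb E\,\Gamma(3e_l)$ for $l=1,2,3$. Expectations in the next step are over the tables and the potential.

**Step 4: The three errors.** By (7), $3|e_1|\le Y:=\sum b_{j,i}\zeta_{j,i}$ with $b_{j,i}=C2^{-\beta i}$. Write $\theta_{j,i}=\mathbb E\zeta_{j,i}$. There are $O(\log^2n)$ indices, so (8) gives $\sum\theta_{j,i}\le1$ for large $n$. Put $U=\sum\theta_{j,i}(e^{b_{j,i}}-1)$, which is bounded. Independence gives $\mathbb Ee^Y\le e^U$, and so

$$\mathbb E\,\Gamma(Y)\le\Gamma(U)+\sum\theta_{j,i}\Gamma(b_{j,i})\le C\sum\theta_{j,i}b_{j,i}^2.$$

The last inequality uses $\Gamma(U)\le CU^2$ and the Cauchy–Schwarz inequality. By (9),

$$\int p_y\,\mathbb E\,\Gamma(3e_1)\le C(\log n)^2n^{-T(1-\eta)/2}+Cn^{-1-\alpha/d}\sum_{i,j\ge0}2^{-(2\beta-d-\alpha)i-\alpha j}(1+i+j)^{3+3\alpha/d}.$$

The series converges because $2\beta>d+\alpha$. By the choice of $T$, the right side is at most $Cn^{-1-\alpha/d}$.

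Next, $|e_2|\le C(J+1)2^{-\beta J'}\le C(\log n)\,n^{-\beta\eta/d}$. Since $2\beta\eta>d+\alpha$, we get $\Gamma(3e_2)\le Cn^{-1-\alpha/d}$.

Finally, where $\rho\le R$ we have $e_3=-\Psi$, so $\Gamma(3e_3)\le3\Psi$. Where $\rho>R$, we have $|e_3+\Psi|\le C+(d+\alpha)\log(\rho/R)$. Lemma 2 then gives

$$\mathbb Ee^{3e_3}\le C(\rho/R)^{3(d+\alpha)}\,\mathbb Ee^{-\Psi}\le C,\qquad \mathbb E|e_3|\le C(\rho/R)^\vartheta.$$

In both regions, $\mathbb E\,\Gamma(3e_3)\le C(\rho/R)^\vartheta$. Its posterior mean is at most $CR^{-\vartheta}\le Cn^{-1-\alpha/d}$. ∎

### A.4 Heavy tails: the lower bound in Theorem 3

Fix a score $s=u\cdot v$ in dimension $n$. In the coordinate $x$, let $e(y,x)=\log(q_s/p_y)$. By (3),

$$D(s)=\mathbb E\int_\Omega p_y\,\Gamma(e)\,dx.$$

Moreover,

$$\lambda_y(x)+e(y,x)=u(y)\cdot v(hx)+\log\frac{\pi(hx)}{\omega(x)}+(\text{a function of }y).\tag{10}$$

We use finite differences to extract from the left side a matrix of large rank.

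**Step 1: Modes occur everywhere.** Let $\nu(E)=\mathbb E|S(y)\cap E|$. The prior density of $x$ is $\mathbb Ep_y(x)\asymp h^d$. By (4),

$$\int(1+\|x-\mu\|)^{-d-\alpha}\,\nu(d\mu)\asymp h^d.$$

This holds for almost every $x\in\Omega$, and hence for every $x\in\Omega$ by continuity.

The upper bound shows that each unit cube has $\nu$-measure at most $Ch^d$. The region $\|x-\mu\|>A$ therefore contributes at most $CA^{-\alpha}h^d$ to the integral. Fix a large constant $A\ge1$. The lower bound now shows that the event

$$G_x=\{\operatorname{dist}(x,S(y))\le A\}$$

has probability at least $ch^d$ for every $x\in\Omega$.

**Step 2: A difference operator that detects modes.** With $\mathbf e$ the first coordinate vector, let

$$\Delta_tF(x)=\sum_{i=0}^\beta(-1)^i\binom\beta iF(x+it\mathbf e).$$

Put $t_l=(4\beta)^lt_0$ for $1\le l\le k$, where $t_0>4A$ is a large constant. We claim that

$$\operatorname{dist}(x,S)\le2A\quad\Longrightarrow\quad\Delta_{t_l}\lambda(x)\ge2\ \text{ for some }l\le k.\tag{11}$$

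The $k$ shells $\{x':t_l/2\le\|x'-x\|<2\beta t_l\}$ are disjoint, and the mode nearest to $x$ lies in none of them. Some shell therefore contains no mode. For this $l$ and $1\le i\le\beta$, we have $\rho(x+it_l\mathbf e)\asymp t_l$, with constants independent of $t_0$. Thus $\lambda(x+it_l\mathbf e)=-(d+\alpha)\log t_l+O(1)$, while $\lambda(x)=O(1)$. The coefficients with $i\ge1$ sum to $-1$, so

$$\Delta_{t_l}\lambda(x)=(d+\alpha)\log t_l+O(1).$$

This proves (11) when $t_0$ is large enough.

With $t_0$ now fixed, the bound on derivatives of order $\beta$ gives

$$|\Delta_{t_l}\lambda(x)|\le C\rho(x)^{-\beta}\qquad\text{for all }x\text{ and }l.\tag{12}$$

**Step 3: A block with small error.** Fix a constant $w>2(A+\beta t_k)$. Let $\ell$ be a positive integer with $\ell w\le1/h$, and put $N=\ell^d$. Pack $\Omega$ with at least $(2\ell wh)^{-d}$ cubes of side $\ell w$ with disjoint interiors, which we call blocks. Divide each block into $N$ cubes of side $w$, with centers $z_1,\dots,z_N$.

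In each block, independently draw $y_a$ from the law of $y$ given $G_{z_a}$, and draw $x_b$ uniformly from $z_b+[-A,A]^d$. All points $x_b+it_l\mathbf e$ lie in the $b$th small cube. Define

$$\Sigma=\sum_{a,b=1}^N\ \sum_{l=1}^k\sum_{i=0}^\beta\Gamma\big(e(y_a,x_b+it_l\mathbf e)\big).$$

On $G_{z_a}$, the posterior density is at least $c\ell^{-d-\alpha}$ throughout the block. Each $y$ belongs to at most $k$ of the events $G_{z_a}$ over all blocks. Step 1 therefore gives

$$kD(s)\ge ch^d\ell^{-d-\alpha}\sum_{\text{blocks}}\mathbb E\Sigma.$$

Consequently, some block and some realization satisfy

$$\Sigma\le CN^{2+\alpha/d}D(s).\tag{13}$$

**Step 4: The rank.** Fix this realization. By (11) and the pigeonhole principle, there is an $l$ such that the matrix

$$M_{ab}=\Delta_{t_l}\lambda_{y_a}(x_b)$$

has at least $N/k$ diagonal entries of size $M_{aa}\ge2$. Since $2\beta>d$, (12) gives $\sum_bM_{ab}^2\le C$ for every $a$.

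Let $E_{ab}=\Delta_{t_l}e(y_a,\cdot)(x_b)$. The difference operator annihilates functions of $y$ alone, so (10) implies

$$\operatorname{rank}(M+E)\le n+1.$$

We also have $\sum_{a,b}\min(E_{ab}^2,1)\le C\Sigma$.

Suppose that $D(s)\le c_0N^{-1-\alpha/d}$. For a small enough constant $c_0$, (13) gives

$$\sum_{a,b}\min(E_{ab}^2,1)\le\frac N{2k}.$$

Keep the indices $a$ for which $M_{aa}\ge2$ and row $a$ of $E$ has no entry of modulus at least one. At least $N/(2k)$ indices remain. The corresponding principal submatrix $X$ of $M+E$ satisfies $\operatorname{tr}X\ge N/(2k)$ and $\|X\|_F^2\le CN$. For any real square matrix, $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\,\|X\|_F^2$. Hence $n+1\ge c_1N$ for a constant $c_1>0$.

Choose $\ell$ to be the least integer with $c_1\ell^d>n+1$. Then $N\le Cn$, and $\ell w\le1/h$ holds whenever $n\le ch^{-d}$. The supposition leads to a contradiction, so

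$$D(s)>c_0N^{-1-\alpha/d}\ge cn^{-1-\alpha/d}.\qquad\blacksquare$$

### A.5 Changing the similarity measure

*Proof of Theorem 4.* As before, it suffices to use total dimension $Cn$. Put

$$J=\lceil2\beta(d\vartheta)^{-1}\log_2n\rceil,\qquad R=2^J,\qquad M_j=\lceil n^{1/d}(1+j)^{-2}\rceil.$$

Let $U_j$ be the union of the dyadic cubes of side $2^j$ at distance at most $2^j$ from $S(y)$. These sets increase with $j$. Define the layers $U_0$ and $U_j\setminus U_{j-1}$ for $1\le j\le J$. Layer $j$ consists of at most $C$ dyadic cubes of side $2^{\max(j-1,0)}$. On it, $\rho\asymp2^j$, so its posterior mass is at most $C2^{-\alpha j}$.

Subdivide each cube of layer $j$ into $M_j^d$ equal cubes. On each of them, replace $\lambda$ by its Taylor polynomial of degree $\beta-1$ at the center. The resulting function $\hat\lambda$ satisfies $|\hat\lambda-\lambda|\le CM_j^{-\beta}$ on layer $j$.

We assign one head to each cube $Q$ of each layer. Let $b(x)\in\mathbb Z^d$ be the index of the dyadic cube of that size containing $x$, and let $b_Q$ be the index of $Q$. The head is

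$$\log(\omega/\pi)+\big(\text{periodic extension of }\hat\lambda|_Q\big)-A\,|b(x)-b_Q|^2.$$

It lies in a space of dimension at most $CM_j^d$ that contains the constants and does not depend on $y$. We reserve $C$ such heads for each layer and set any unused head to the constant $-A$. One further head is $\log(\omega/\pi)+c_J-\Psi$, where $c_J=-(d+\alpha)\log R$ and $\Psi$ comes from Lemma 2 with $\gamma=d+1$. There are $O(\log n)$ heads, and their total dimension is at most $C\sum_{j\le J}M_j^d\le Cn$.

As $A\to\infty$, the unnormalized model decreases, up to a fixed factor depending on $y$, to

$$\tilde q=Z_y^{-1}\omega\big(e^{\hat\lambda}\mathbf 1_{U_J}+e^{c_J-\Psi}\big).$$

The error converges by dominated convergence, so it suffices to treat this limit. Outside $U_J$ we have $\lambda\le c_J+C$. By (3),

$$\mathrm{KL}(p_y\|q)\le\int_{U_J}p_y\,\Gamma(\hat\lambda-\lambda)+\int_{\Omega\setminus U_J}p_y\,(C+\Psi)+C\int_\Omega e^{c_J-\Psi}.$$

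The first term is at most $C\sum_j2^{-\alpha j}M_j^{-2\beta}\le Cn^{-2\beta/d}$. By (4) and Lemma 2, the other two have expectation at most $CR^{-\vartheta}+CR^{-\alpha}\le Cn^{-2\beta/d}$.

Finally, subtract $\log Z_s(y)$ from every head using its constant feature. Inequality (5) then gives $D'\le D$. ∎

### A.6 Arbitrary simulators

In this section, constants depend only on $d$ and $\alpha$. We use three standard results.

- **Logarithmic Sobolev inequality** (Bakry et al., 2014, Chapter 5). If $Q$ is a cube of side $a$, $p\ge0$, and $\bar p$ is the mean of $p$ on $Q$, then $\int_Qp\log(p/\bar p)\le Ca^2\int_Q|\nabla\sqrt p|^2$.
- **Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). For $N\le m$, the least singular value of an $N\times m$ standard Gaussian matrix is at least $\sqrt m-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$.
- **Sauer's lemma** (Sauer, 1972). On $N\ge n+1$ points of $\mathbb R^n$, affine halfspaces produce at most $(eN/(n+1))^{n+1}$ sign patterns.

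*Proof of Theorem 5(i).* Projecting onto $\Phi$ if necessary, assume that all $m_l(y)$ lie in $\Phi$. Divide $\Phi$ into cells of side $a$, where $1/a=\lceil1/(h\sqrt\varepsilon)\rceil$. Let $\bar p_y(z)$ be the posterior mass of cell $z$. For a model that is constant on cells, the error is the sum of two terms: the divergence of $p_y$ from its cellwise average, and the divergence between the two vectors of cell masses. By the logarithmic Sobolev inequality, the first term has expectation at most $Ca^2\mathcal F\le C\varepsilon$. We bound the second.

Rescale the cells to unit size, and let $S(y)$ be the rescaled list of estimators. Put

$$R_0=K\varepsilon^{-1/2},\qquad R_1=R_0\varepsilon^{-1/\alpha},\qquad R=R_0\varepsilon^{-1/\vartheta},\qquad L=2\log(kR^d/\varepsilon).$$

Then $R\ge R_1$ and $1\le L\le C\Lambda$. Condition (2) gives $\mathbb E\rho^\alpha\le CR_0^\alpha$.

Let $W(y)$ be the set of cells containing a point with $\rho\le R_1$. Then $|W|\le N:=\lceil CkR_1^d\rceil\le Cn_*$. By Markov's inequality, the expected posterior mass outside $W$ is at most $C\varepsilon$.

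Take $\Psi$ from Lemma 2 with $\gamma=d+1$. It satisfies

$$\mathbb E\sum_z\bar p_y(z)\Psi(z)\le C(R_0/R)^\vartheta=C\varepsilon,\qquad \mathbb E\sum_ze^{-\Psi(z)}\le CkR^d.\tag{14}$$

Independently of $\Psi$, give each cell an independent standard Gaussian vector $\xi(z)\in\mathbb R^m$, where $m=\lceil16NL\rceil$. Consider the linear system

$$u\cdot\xi(z)=\log\big(1+e^L\bar p_y(z)\big),\qquad z\in W(y).$$

Its right sides lie in $[0,2L]$. With probability at least $1-e^{-m/32}\ge1-\varepsilon$, its least singular value is at least $\sqrt m/2$. In that case the solution of least norm satisfies $|u|^2\le16NL^2/m\le L$, and we take this solution as $u(y)$. Otherwise we declare failure and take $u(y)=0$. Define

$$\tilde q_y(z)=\exp\big(-L+u(y)\cdot\xi(z)-\Psi(z)\big).$$

This uses at most $C(n_*\Lambda+k^2)$ features.

On $W$ we always have $\tilde q_y\le\bar p_y+e^{-L}$. For $z\notin W$, the vector $\xi(z)$ is independent of $u(y)$. Hence $u\cdot\xi(z)$ has mean zero and $\mathbb Ee^{u\cdot\xi(z)}\le e^{L/2}$. By (14),

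$$\mathbb E\sum_z\tilde q_y(z)\le1+Ne^{-L}+Ce^{-L/2}kR^d\le1+C\varepsilon.$$

It remains to bound $\log(\bar p_y/\tilde q_y)$. On $W$, it is at most $\Psi$ if there is no failure, and at most $L+\Psi$ if there is. Outside $W$, it is at most $L-u\cdot\xi+\Psi$. Therefore

$$\mathbb E\sum_z\bar p_y\log(\bar p_y/\tilde q_y)\le C\varepsilon L.$$

Inequality (3) and Lemma 1 complete the proof. ∎

*Proof of Theorem 5(ii).* Divide $\Phi$ into $\lfloor k^{1/d}\rfloor^d$ equal cubes of side $\ell\asymp k^{-1/d}$. Use their centers as the estimators $m_l$, repeating centers if necessary. Around each center, place a rescaled copy of a fixed density with smooth, compactly supported square root, inside a concentric cube of side $\ell\varepsilon^{1/\alpha}/2$. Let $b$ be the average of these densities. Define $h$ by

$$Kh=2^{1/\alpha}\sqrt d\,\ell\,\varepsilon^{1/\alpha}.$$

Also divide $\Phi$ into cells $Q$ of side $a\in[C_1h\sqrt\varepsilon,\,2C_1h\sqrt\varepsilon]$, where $C_1$ is a large constant. If $K_0$ is large enough in terms of $C_1$, such a grid exists, $h\le1$, and $a\le\ell/8$.

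Fix a smooth function $\psi$ of mean zero, compactly supported in the open unit cube, with $|\psi|\le1$ and $\psi=1$ on a subcube. Let $\psi_Q$ be its copy on $Q$, and let $Q^+$ be the corresponding subcube. Let $y=(y_Q)$ consist of independent uniform signs, and define the joint law through

$$p_y=(1-\varepsilon)b+\varepsilon\Big(1+\frac12\sum_Qy_Q\psi_Q\Big).$$

The prior is $\pi=(1-\varepsilon)b+\varepsilon$. The moment condition in (2) holds by the choice of $h$. Convexity of Fisher information gives

$$\mathcal F\le C(Kh)^{-2}+C\varepsilon a^{-2}\le h^{-2}$$

when $C_1$ and then $K_0$ are chosen large enough.

At least a quarter of the cells miss the support of $b$. Their number $N$ satisfies $N\asymp a^{-d}\asymp n_*$. On the corresponding subcubes $Q^+$, we have $p_y\ge\varepsilon/2$ and $p_y/\pi=1+y_Q/2$.

Fix a score $u\cdot v$ in dimension $n\le cn_*$, and draw one uniform point $\phi_Q$ in each of these subcubes, independently of $y$. The sign of $\log(q_s/\pi)$ at $\phi_Q$ is given by an affine function of $v(\phi_Q)$. If $c$ is small, Sauer's lemma leaves at most $e^{N/16}$ possible sign patterns. By Hoeffding's inequality, each pattern is within Hamming distance $N/4$ of $y$ with probability at most $e^{-N/8}$. So, with probability at least $1-e^{-N/16}$, the model has the wrong sign at $N/4$ or more of the points.

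At each such point, $|\log(q_s/p_y)|\ge\log(3/2)$. The equality case of (3) now gives

$$D(s)\ge c\,\varepsilon\,a^dN\ge c'\varepsilon.\qquad\blacksquare$$

### A.7 Non-identifiable parameters

*Proof of Corollary 6.* The pairs $(\phi,y)$ and $(\psi,y)$ have the same mutual information. Composing a score for $\psi$ with $\Pi$ preserves both $D$ and $D'$, so all upper bounds transfer.

Conversely, given $u(y)\cdot v(\phi)$, put $\bar v(\psi)=\mathbb E[v(\phi)\mid\psi]$. Since $y$ and $\phi$ are conditionally independent given $\psi$, we have $\mathbb E[u\cdot v]=\mathbb E[u\cdot\bar v]$. Jensen's inequality gives $Z_{u\cdot\bar v}(y)\le Z_{u\cdot v}(y)$. Hence $D(u\cdot\bar v)\le D(u\cdot v)$, and the two values of $\mathcal D_n$ agree. ∎
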